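# A hybrid steepest-descent algorithm with the optimal approximation ratio for strongly convex minimization over the fixed point set of a convex-valued Lipschitz mapping

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In a real Hilbert space, we minimize a $\mu$-strongly convex, $L$-smooth function $\Phi$, normalized by $\inf\Phi=0$, over the fixed point set of a $\theta$-Lipschitz multivalued mapping with closed convex values. No endpoint, demiclosedness or compactness condition is imposed, so the feasible set may be nonconvex. We determine the best approximation ratio obtainable with a number of evaluations independent of the dimension. For $\theta<1$ it is $1+(L/\mu)\theta^2/(1-\theta^2)$. We also find it for every $\theta>0$ when the fixed point residual is penalized quadratically with a weight $\gamma\ge\mu/\theta^2$. A hybrid steepest-descent algorithm with nested Mann loops attains these ratios up to a factor $1+\varepsilon$, at a cost exponential in a power of $1/\varepsilon$. Any smaller ratio requires a number of evaluations exponential in the dimension, even for randomized methods. The optimal penalized ratio is also found for finite families of demicontractive mappings with closed convex values.

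## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, let $\Phi:\mathcal H\to\mathbb R$ be smooth and strongly convex, and let $S$ be a multivalued mapping on $\mathcal H$. We study the problem

$$\text{minimize }\Phi(x)\quad\text{over}\quad Fix(S)=\{x: x\in Sx\}.\tag{1.1}$$

For a single-valued nonexpansive $S$, it is solved by Yamada's hybrid steepest-descent algorithm (HSDA) [13],

$$x_{k+1}=Sx_k-\alpha_k\nabla\Phi(Sx_k).\tag{1.2}$$

Maingé [4] treated demicontractive mappings by adding a Mann step. Arfat, Kumam, Khan and Cho [1] extended his theorem to finite families of multivalued demicontractive mappings. They assume demiclosedness and the *endpoint condition*, which requires $Sp=\{p\}$ at every fixed point $p$.

The endpoint condition is restrictive. It fails even for a constant mapping whose value contains two points. Its usual substitute, nonexpansiveness of the nearest-point mapping [11], still makes $Fix(S)$ convex. Without such hypotheses, Browder's convergence theorem has no direct multivalued analogue [10], and (1.1) becomes nonconvex. For instance, the contraction $S(t,z)=\{|z|/2\}\times[-1,1]$ on $\mathbb R^2$ has a V-shaped fixed point set.

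Earlier work in this generality has different aims. Nadler's iteration [5] finds some fixed point of a $\theta$-contraction. It is at most $(1+\theta)/(1-\theta)$ times as far from the starting point as $Fix(S)$ is. The complexity of finding a fixed point of a set-valued contraction is studied in [12]. Methods for quasi-variational inequalities seek a point $x$ that minimizes $\Phi$ over $Sx$, assuming that the projection onto $Sx$ is Lipschitz in $x$ with a small constant [8]. Such a point need not solve (1.1). The analogous gap between stable and optimal points is estimated in performative prediction [9]. This leads to the following question:

*How well can (1.1) be solved without the endpoint condition?*

We answer it for mappings with closed convex values. Normalize $\inf\Phi=0$, let $\Phi^*$ be the optimal value of (1.1), let $\mu$ be the modulus of strong convexity of $\Phi$, and let $\kappa$ be its condition number. Suppose that $S$ is $\theta$-Lipschitz and has a fixed point. For $\gamma\ge\mu/\theta^2$, let $\rho\ge1$ be the root of

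$$\theta^2=\frac{\rho\mu}{\gamma}+\frac{\rho-1}{\rho-1+\kappa}.\tag{1.3}$$

We construct an HSDA which, after a number of projections independent of $\mathcal H$, returns a point $y$ with

$$\Phi(y)+\frac\gamma2\,d(y,Sy)^2\le(1+\varepsilon)\rho\,\Phi^*.$$

No method can lower $\rho$ without a number of evaluations exponential in the dimension. In particular, the optimal factor for approximating the nearest fixed point of a convex-valued $\theta$-contraction is $1/\sqrt{1-\theta^2}$. For finite families of convex-valued $\eta$-demicontractive mappings and $\gamma\ge\mu(1-\eta)$, the optimal ratio is $\gamma/(\mu(1-\eta))$.

The main step is Lemma 3.1, which pairs the averages computed by nested Mann loops with a path of selections issuing from an unknown fixed point. The selection step is Nadler's. Lemmas 2.1 and 2.2 are versions of standard regret estimates [2, 14], and the lower bounds use the hidden-direction argument of information-based complexity [6].

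Section 2 fixes the setting and the algorithm. Section 3 proves the guarantees, and Section 4 gives the examples that show their optimality.

## 2. PRELIMINARIES

Write $CC(\mathcal H)$ for the family of nonempty closed convex subsets of $\mathcal H$, bounded or not, and put

$$d_H(A,B)=\max\Big\{\sup_{a\in A}d(a,B),\ \sup_{b\in B}d(b,A)\Big\}.$$

The projection onto $A\in CC(\mathcal H)$ satisfies

$$\langle P_Ax-x,\ a-P_Ax\rangle\ge0\qquad(a\in A).\tag{2.1}$$

A mapping $S:\mathcal H\to CC(\mathcal H)$ is called

(i) *$\theta$-Lipschitz*, where $\theta>0$, if $d_H(Sx,Sy)\le\theta\|x-y\|$ for all $x,y$. It is a *contraction* if $\theta<1$ and *nonexpansive* if $\theta=1$.

(ii) *$\eta$-demicontractive*, where $0\le\eta<1$, if $Fix(S)\neq\emptyset$ and $d_H(Sp,Sx)^2\le\|x-p\|^2+\eta\,d(x,Sx)^2$ for all $x\in\mathcal H$ and $p\in Fix(S)$.

For mappings $S_1,\dots,S_N$ with $\Pi:=\bigcap_iFix(S_i)\ne\emptyset$, set

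$$r(x)=\max_i d(x,S_ix),\qquad F_\gamma(x)=\Phi(x)+\frac\gamma2r(x)^2,\qquad\Phi^*=\inf\Phi(\Pi).$$

The function $\Phi$ is differentiable, and the following conditions are always in force:

(C1) $\nabla\Phi$ is $L$-Lipschitz;

(C2) $\nabla\Phi$ is $\mu$-strongly monotone, where $\mu>0$;

(C3) $\inf\Phi(\mathcal H)=0$.

Condition (C3) is a normalization. Put $\kappa=L/\mu$ and $\psi=\sqrt{2\Phi/L}$. The standard estimates for such functions [7, Section 2.1] are

$$\frac\mu2\|y-x\|^2\le\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle\le\frac L2\|y-x\|^2,\qquad\|\nabla\Phi(x)\|^2\le2L\Phi(x).\tag{2.2}$$

They imply

$$\psi(y)\le\psi(x)+\|y-x\|.\tag{2.3}$$

Since $\Pi$ need not be convex, we separate it from the iterates by quadratic inequalities.

**Definition 2.1.** A pair of functions $v:\mathcal H\to\mathcal H$ and $G:\mathcal H\to[0,\infty)$ is a *$(\theta,C)$-cut* for $\Pi$ if, for all $x\in\mathcal H$ and $p\in\Pi$,

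$$\|v(x)\|^2\le C\,G(x),\qquad G(x)\le2\langle v(x),p-x\rangle+\theta^2\|p-x\|^2.$$

Given a cut and step sizes $\alpha_k>0$, our HSDA is

$$x_{k+1}=x_k-\alpha_k\Big(\nabla\Phi(x_k)-\frac{\mu}{\theta^2}v(x_k)\Big).\tag{2.4}$$

The cuts are constructed in Section 3. We first collect three auxiliary results.

**Lemma 2.1.** *Let $n\ge1$ be an integer, $\beta=1/(2n+1)$ and $M=(2n+1)^2$. Given $u^1,\dots,u^M\in\mathcal H$ with mean $\bar u$, put $a^1=0$ and $a^{j+1}=(1-\beta)a^j+\beta u^j$. Then*

$$\frac2M\sum_{j=1}^M\langle u^j,a^j\rangle\ge\frac1M\sum_{j=1}^M\|a^j\|^2+\|\bar u\|^2-\frac1{2nM}\sum_{j=1}^M\|u^j\|^2.$$

*Proof.* Let $s=M^{-1}\sum_j\|u^j\|^2$. The identity for the squared norm of a convex combination gives

$$\|a^{j+1}-\bar u\|^2\le\|a^j-\bar u\|^2+\beta\|u^j-\bar u\|^2-\beta(1-\beta)\|u^j-a^j\|^2.$$

Summing over $j$ and dividing by $\beta M=1/\beta$, we obtain

$$\frac{1-\beta}M\sum_j\|u^j-a^j\|^2\le s-\|\bar u\|^2+\beta\|\bar u\|^2.$$

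Hence $M^{-1}\sum_j\|u^j-a^j\|^2\le(1+\frac1{2n})s-\|\bar u\|^2$. Expanding the left side proves the claim. ∎

**Lemma 2.2.** *Let $(v,G)$ be a $(\theta,C)$-cut for $\Pi$ and let $(x_k)$ be generated by (2.4). Put*

$$E(x)=\Phi(x)+\frac{\mu}{2\theta^2}G(x),\qquad\Lambda=L+\frac{\mu C}{\theta^2}.$$

*(i) If $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then $\liminf_kE(x_k)\le\Phi^*$.*

*(ii) Let $0<\delta<1$. If $x_0$ is the unconstrained minimizer of $\Phi$, $\alpha_k=\delta/\Lambda$ and $K\ge\Lambda/(\mu\delta^2)$, then*

$$\min_{0\le k<K}E(x_k)\le\frac{1+\delta}{1-\delta}\,\Phi^*.$$

*Proof.* Fix $p\in\Pi$ and let $g_k=\nabla\Phi(x_k)-\mu\theta^{-2}v(x_k)$. By (2.2) and Definition 2.1,

$$\begin{aligned}\langle g_k,x_k-p\rangle&\ge\Phi(x_k)-\Phi(p)+\frac\mu2\|x_k-p\|^2+\frac\mu{2\theta^2}\big(G(x_k)-\theta^2\|x_k-p\|^2\big)\\&=E(x_k)-\Phi(p).\end{aligned}$$

The Cauchy–Schwarz inequality gives

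$$\|g_k\|^2\le\Big(\sqrt{2L\Phi(x_k)}+\mu\theta^{-2}\sqrt{CG(x_k)}\Big)^2\le2\Lambda E(x_k).$$

Therefore

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-2\alpha_k\big[(1-\Lambda\alpha_k)E(x_k)-\Phi(p)\big].\tag{2.5}$$

In case (i), suppose that $\liminf_kE(x_k)>\Phi(p)$. The bracket in (2.5) then eventually exceeds a positive constant, which contradicts $\sum\alpha_k=\infty$.

In case (ii), we have $\|x_0-p\|^2\le2\Phi(p)/\mu$ by (2.2). Summing (2.5) yields

$$(1-\delta)\min_{k<K}E(x_k)\le\Big(1+\frac{\Lambda}{\mu\delta K}\Big)\Phi(p)\le(1+\delta)\Phi(p).$$

In both cases it remains to take the infimum over $p\in\Pi$. ∎

**Lemma 2.3.** *For $\gamma\ge\mu/\theta^2$, equation (1.3) has a unique root $\rho\ge1$. The numbers*

$$\zeta=\frac{\rho-1}{\rho-1+\kappa},\qquad\nu=\frac\zeta{\theta^2}$$

*belong to $[0,1)$ and satisfy*

$$\gamma(1-\nu)=\frac{\rho\mu}{\theta^2},\qquad(\rho-1)(1-\zeta)=\kappa\zeta,\qquad\theta^2\nu^2<1.\tag{2.6}$$

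*For all $a,s\ge0$,*

$$L(a+\nu s)^2+\gamma(1-\nu)^2s^2\le\rho\Big[La^2+\frac\mu{\theta^2}(1-\theta^2\nu^2)s^2\Big].\tag{2.7}$$

*If $\theta<1$, then $\rho<\rho_\infty:=1+\kappa\theta^2/(1-\theta^2)$, and $\rho\to\rho_\infty$ as $\gamma\to\infty$.*

*Proof.* On $[1,\infty)$ the right side of (1.3) increases strictly and continuously from $\mu/\gamma$ to $\infty$, so the root exists and is unique. The equation reads $\theta^2-\zeta=\rho\mu/\gamma$. This gives $\nu<1$ and the first identity in (2.6). The second follows from the definition of $\zeta$, and $\theta^2\nu^2=\zeta\nu<1$.

If $\rho=1$, then $\nu=0$ and (2.7) is an equality. If $\rho>1$, use

$$(a+\nu s)^2\le\rho a^2+\frac{\rho}{\rho-1}\nu^2s^2$$

together with the following consequence of (2.6):

$$\frac{L\rho\nu^2}{\rho-1}+\gamma(1-\nu)^2=\rho\mu\Big(\frac\nu{\theta^2}-\nu^2\Big)+\frac{\rho\mu(1-\nu)}{\theta^2}=\frac{\rho\mu}{\theta^2}(1-\theta^2\nu^2).$$

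Finally, let $\theta<1$. Since $\rho=1+\kappa\zeta/(1-\zeta)$ and $\zeta<\theta^2$, we have $\rho<\rho_\infty$. Hence $\zeta=\theta^2-\rho\mu/\gamma\to\theta^2$ as $\gamma\to\infty$, and so $\rho\to\rho_\infty$. ∎

## 3. MAIN RESULTS

We begin with a single $\theta$-Lipschitz mapping $S:\mathcal H\to CC(\mathcal H)$ with $\Pi=Fix(S)\ne\emptyset$. Fix $\gamma\ge\mu/\theta^2$ and an integer $n\ge2$. Take $\beta,M$ from Lemma 2.1 and $\rho,\nu$ from Lemma 2.3.

**Nested Mann loops.** Given $x\in\mathcal H$, define maps $T_{n-1},\dots,T_0:\mathcal H\to\mathcal H$ by downward recursion. First,

$$T_{n-1}(b)=n\big(P_{S(x+\nu b)}(x+b)-x-b\big).\tag{3.1}$$

For $1\le i\le n-1$, the value $T_{i-1}(b)$ is the mean of the vectors $u^1,\dots,u^M$ generated by

$$a^1=0,\qquad u^j=T_i\Big(b+\frac{a^j}n\Big),\qquad a^{j+1}=(1-\beta)a^j+\beta u^j.\tag{3.2}$$

The computation of $T_0(0)$ uses $M^{n-1}$ projections. They are indexed by the loop counters $\omega=(j_1,\dots,j_{n-1})\in\{1,\dots,M\}^{n-1}$, where $j_i$ is the counter of the loop that calls $T_i$. Let $a_i(\omega)$ be the current iterate $a^{j_i}$ of that loop, and let $a_0=0$. Put

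$$u_i=T_i\Big(\frac{a_0+\dots+a_i}{n}\Big),\qquad u=u_{n-1},\qquad b=\frac{a_0+\dots+a_{n-1}}n,$$

$$y=x+\nu b,\qquad w=P_{Sy}(x+b)=x+b+\frac un.$$

Let $\mathbb E$ denote the average over $\omega$. The vectors $a_i$ and $u_i$ depend only on $j_1,\dots,j_i$, and $u_i$ is the average of $u$ over the remaining counters. Hence

$$\mathbb E\|u_i\|^2\le\mathbb E\|u\|^2,\qquad\mathbb E\langle u,h\rangle=\mathbb E\langle u_i,h\rangle\ \text{ if $h$ depends only on }j_1,\dots,j_i.\tag{3.3}$$

Define

$$A=\frac1n\sum_{i=0}^{n-1}\mathbb E\|a_i\|^2,\qquad U=\frac1n\mathbb E\|u\|^2,$$

$$v(x)=u_0-\theta^2\nu\,\mathbb Eb,\qquad G(x)=(1-\theta^2\nu^2)A+\frac U2.\tag{3.4}$$

By convexity, $\mathbb E\|b\|^2\le A$. Finally, let $Y(x)$ be the point $y(\omega)$ for an index $\omega$ that minimizes $\Phi(y)+\frac\gamma2\|w-y\|^2$.

**Lemma 3.1.** *The pair (3.4) is a $(\theta,C)$-cut for $Fix(S)$, with $C=2n+(1-\theta^2\nu^2)^{-1}$.*

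*Proof.* Since $\theta^2\nu=\zeta<1$, we have $\|v(x)\|\le\sqrt{nU}+\sqrt A$. The Cauchy–Schwarz inequality gives $\|v(x)\|^2\le CG(x)$.

Now fix $p\in Fix(S)$, and put $q=p-x$ and $Z=\frac1n\sum_{i=0}^{n-1}\mathbb E\|u_i\|^2$.

*Step 1: the estimate supplied by the loops.* Apply Lemma 2.1 to each loop that calls $T_i$, and average over $j_1,\dots,j_{i-1}$. By (3.3),

$$2\mathbb E\langle u,a_i\rangle\ge\mathbb E\|a_i\|^2+\mathbb E\|u_{i-1}\|^2-\frac1{2n}\mathbb E\|u\|^2\qquad(1\le i\le n-1).$$

Since $w-x=(a_1+\dots+a_{n-1}+u)/n$ and $u=u_{n-1}$, summation gives

$$2\mathbb E\langle u,w-x\rangle\ge A+(Z-U)-\frac U2+2U=A+Z+\frac U2.\tag{3.5}$$

*Step 2: the estimate supplied by the fixed point.* Starting from $z_0=p_0=p$, define

$$z_{i+1}=z_i+\frac{\nu a_i-q}{n},\qquad p_{i+1}=P_{Sz_{i+1}}\,p_i\qquad(0\le i\le n-1).$$

Then $p_i\in Sz_i$ for every $i$, and $z_n=p+\nu b-q=y$. The Lipschitz condition gives

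$$\|p_{i+1}-p_i\|=d(p_i,Sz_{i+1})\le\frac\theta n\|\nu a_i-q\|.$$

The increment $p_{i+1}-p_i$ depends only on $j_1,\dots,j_i$. Moreover $p_n\in Sy$, so $\langle u,p_n-w\rangle\ge0$ by (2.1). Using (3.3), we obtain

$$\begin{aligned}2\mathbb E\langle u,w-p\rangle&\le2\mathbb E\langle u,p_n-p_0\rangle=2\sum_{i=0}^{n-1}\mathbb E\langle u_i,p_{i+1}-p_i\rangle\\&\le\frac1n\sum_{i=0}^{n-1}\mathbb E\big(\|u_i\|^2+\theta^2\|\nu a_i-q\|^2\big)\\&=Z+\theta^2\nu^2A-2\theta^2\nu\langle\mathbb Eb,q\rangle+\theta^2\|q\|^2.\end{aligned}\tag{3.6}$$

The left side of (3.6) equals $2\mathbb E\langle u,w-x\rangle-2\langle u_0,q\rangle$. When (3.5) is inserted, $Z$ cancels and we are left with

$$(1-\theta^2\nu^2)A+\frac U2\le2\langle u_0-\theta^2\nu\,\mathbb Eb,\ q\rangle+\theta^2\|q\|^2.$$

This is the second inequality of Definition 2.1. ∎

**Lemma 3.2.** *Let $t=2/((1-\nu)n)$, and let $E$ be the function of Lemma 2.2 for the cut (3.4). Then $F_\gamma(Y(x))\le(1+t)\rho E(x)$ for every $x\in\mathcal H$.*

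*Proof.* We have $y-x=\nu b$ and $r(y)\le\|w-y\|=\|(1-\nu)b+u/n\|$. A minimum over $\omega$ does not exceed the average. Hence (2.3) and Minkowski's inequality give

$$\begin{aligned}2F_\gamma(Y(x))&\le L\big(\psi(x)+\nu\sqrt A\big)^2+\gamma\big((1-\nu)\sqrt A+\sqrt{U/n}\big)^2\\&\le(1+t)\Big[L\big(\psi(x)+\nu\sqrt A\big)^2+\gamma(1-\nu)^2A+\frac{\gamma U}{tn}\Big].\end{aligned}$$

By (2.6), $\gamma/(tn)=\rho\mu/(2\theta^2)$. By (2.7), the bracket is therefore at most $\rho[2\Phi(x)+\mu\theta^{-2}G(x)]=2\rho E(x)$. ∎

**Theorem 3.1.** *Assume (C1)–(C3). Let $S:\mathcal H\to CC(\mathcal H)$ be $\theta$-Lipschitz with $Fix(S)\ne\emptyset$. Let $\gamma\ge\mu/\theta^2$, let $\rho$ be the root of (1.3), and let $0<\varepsilon\le1$. Put*

$$\delta=\frac\varepsilon5,\qquad n=\Big\lceil\frac2{(1-\nu)\delta}\Big\rceil,\qquad\Lambda=L+\frac\mu{\theta^2}\Big(2n+\frac1{1-\theta^2\nu^2}\Big),$$

*and generate $(x_k)$ by (2.4) with the cut (3.4).*

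*(i) If $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then for every starting point*

$$\liminf_{k\to\infty}F_\gamma(Y(x_k))\le(1+\varepsilon)\rho\,\Phi^*.$$

*(ii) Let $x_0$ be the unconstrained minimizer of $\Phi$, $\alpha_k=\delta/\Lambda$ and $K=\lceil\Lambda/(\mu\delta^2)\rceil$. Choose $k<K$ with the least value of $E(x_k)$. Then $\bar y=Y(x_k)$ satisfies*

$$\Phi(\bar y)+\frac\gamma2d(\bar y,S\bar y)^2\le(1+\varepsilon)\rho\,\Phi^*.$$

*The computation uses $K(2n+1)^{2n-2}$ projections onto values of $S$. This number depends only on $\varepsilon$, $\theta$, $\kappa$ and $\gamma/\mu$.*

*Proof.* By Lemma 3.1, Lemma 2.2 applies with the stated $\Lambda$. The choice of $n$ gives $t\le\delta$ in Lemma 3.2, and (i) follows. In (ii), the same lemmas give the factor $(1+\delta)^2/(1-\delta)$ in front of $\rho\Phi^*$. This is at most $1+4\delta\le1+\varepsilon$, because $\delta\le1/5$. Each of the $K$ steps uses $M^{n-1}$ projections. ∎

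For contractions the residual can be removed altogether.

**Corollary 3.1.** *Assume (C1)–(C3). Let $S:\mathcal H\to CC(\mathcal H)$ be a $\theta$-contraction and let $0<\varepsilon\le1$. With a number of projections depending only on $\varepsilon$, $\theta$ and $\kappa$, one can compute a point $y_0$ such that the sequence $y_{j+1}=P_{Sy_j}y_j$ converges strongly, at the linear rate $\theta$, to some $\bar p\in Fix(S)$ with*

$$\Phi(\bar p)\le(1+\varepsilon)\Big(1+\frac{\kappa\theta^2}{1-\theta^2}\Big)\Phi^*.$$

*For $\Phi=\frac12\|\cdot-x_0\|^2$, this reads*

$$\|\bar p-x_0\|\le\sqrt{\frac{1+\varepsilon}{1-\theta^2}}\ d(x_0,Fix(S)).$$

*Proof.* For any $y_0$ we have $\|y_{j+1}-y_j\|=r(y_j)$ and $r(y_{j+1})\le\theta r(y_j)$, as in [5]. Thus $y_j\to\bar p$ with $\|y_j-\bar p\|\le\theta^jr(y_0)/(1-\theta)$. Since $r$ is continuous and the values are closed, $\bar p\in Fix(S)$. In particular, $Fix(S)\ne\emptyset$. By (2.3) and the Cauchy–Schwarz inequality,

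$$\Phi(\bar p)\le\frac L2\Big(\psi(y_0)+\frac{r(y_0)}{1-\theta}\Big)^2\le\Big(1+\frac L{\gamma(1-\theta)^2}\Big)F_\gamma(y_0).$$

Take $\gamma=\max\{\mu/\theta^2,\ 3L/(\varepsilon(1-\theta)^2)\}$, and obtain $y_0$ from Theorem 3.1(ii) with $\varepsilon/3$ in place of $\varepsilon$. The claim follows from $\rho<\rho_\infty$ and $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

For nonexpansive mappings we obtain arbitrarily small residuals, without assuming that the range of $S$ is bounded.

**Corollary 3.2.** *Let $S:\mathcal H\to CC(\mathcal H)$ be nonexpansive with $Fix(S)\ne\emptyset$. Let $x_0\in\mathcal H$ and $\lambda,\varepsilon\in(0,1]$. With a number of projections depending only on $\lambda$ and $\varepsilon$, one can compute $y$ with*

$$\lambda^2\|y-x_0\|^2+\lambda^{-2}d(y,Sy)^2\le(1+\varepsilon)\,d(x_0,Fix(S))^2.$$

*Proof.* Apply Theorem 3.1 with $\Phi=\frac12\|\cdot-x_0\|^2$ and $\gamma=\lambda^{-4}$. Here $\theta=\mu=\kappa=1$, so (1.3) gives $\rho=\lambda^{-2}$. ∎

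We turn to the class considered in [1], for which one projection per mapping already gives a cut.

**Theorem 3.2.** *Assume (C1)–(C3). Let $S_1,\dots,S_N:\mathcal H\to CC(\mathcal H)$ be $\eta$-demicontractive with $\Pi\ne\emptyset$, and let $\gamma\ge\gamma_0:=\mu(1-\eta)$. Generate*

$$x_{k+1}=(1-\mu\alpha_k)x_k+\mu\alpha_kP_{S_{i_k}x_k}x_k-\alpha_k\nabla\Phi(x_k),\tag{3.7}$$

*where $i_k$ satisfies $d(x_k,S_{i_k}x_k)=r(x_k)$.*

*(i) If $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then $\liminf_kF_\gamma(x_k)\le(\gamma/\gamma_0)\Phi^*$.*

*(ii) Let $0<\varepsilon\le1$ and $\Lambda=L+\mu/(1-\eta)$. If $x_0$ is the unconstrained minimizer of $\Phi$, $\alpha_k=\varepsilon/(3\Lambda)$ and $K\ge9\Lambda/(\mu\varepsilon^2)$, then*

$$\min_{k<K}F_\gamma(x_k)\le(1+\varepsilon)\frac\gamma{\gamma_0}\Phi^*.$$

*Proof.* Given $x$, choose $i$ with $d(x,S_ix)=r(x)$. Put $w=P_{S_ix}x$ and $v=w-x$. For $p\in\Pi$ and $a\in S_ix$, (2.1) gives

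$$\|a-p\|^2\ge2\langle v,a-p\rangle-\|v\|^2\ge2\langle v,w-p\rangle-\|v\|^2=\|v\|^2-2\langle v,p-x\rangle.$$

Since $p\in S_ip$, we also have

$$d(p,S_ix)^2\le d_H(S_ip,S_ix)^2\le\|p-x\|^2+\eta\|v\|^2.$$

Hence $v$ and $G=(1-\eta)r^2$ form a $(1,(1-\eta)^{-1})$-cut. For this cut, (2.4) is (3.7) and $E=F_{\gamma_0}$. Apply Lemma 2.2, with $\delta=\varepsilon/3$ in part (ii), and use $F_\gamma\le(\gamma/\gamma_0)F_{\gamma_0}$. ∎

## 4. EXAMPLES AND OPTIMALITY

We now show that none of these ratios can be lowered, even by methods with much more information than ours. A *method with $Q$ evaluations* knows $\Phi$ completely. It chooses $Q$ points successively, receives the entire sets $S_1x,\dots,S_Nx$ at each chosen point $x$, and then outputs a point. Its choices may depend arbitrarily on earlier answers and on a random seed.

Let $\mathcal H=\mathbb R\times\mathbb R^m$, with points $x=(t,z)$, and let

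$$\Phi(t,z)=\frac L2t^2+\frac\mu2\|z\|^2.$$

Fix $0<\varepsilon<1/4$. For a unit vector $e\in W:=\{\pm m^{-1/2}\}^m$, put

$$D_e=\{(t,z):\langle z,e\rangle>\varepsilon\|z\|\}.$$

**Lemma 4.1.** *Consider instances indexed by $e\in W$. Suppose that, outside $D_e$, the mappings of instance $e$ coincide with reference mappings that do not depend on $e$. For every method with $Q$ evaluations, there is an $e$ such that its output on instance $e$ lies in $D_e$ with probability at most $(Q+1)\exp(-m\varepsilon^2/2)$.*

*Proof.* For independent uniform signs $\sigma_i$ and $s>0$, Hoeffding's inequality [3] bounds the probability of $\sum\sigma_iz_i>s\|z\|$ by $\exp(-s^2/2)$. A given point therefore belongs to $D_e$ for at most a fraction $\exp(-m\varepsilon^2/2)$ of the vectors $e$.

Fix the seed and run the method on the reference mappings. This produces $Q+1$ points, including the output. If none lies in $D_e$, the run on instance $e$ is identical. A union bound and averaging over $e$ and the seed finish the proof. ∎

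**Example 4.1.** Let $\theta>0$ and $\gamma\ge\mu/\theta^2$, and take $\rho,\zeta$ from Lemma 2.3. Put

$$\tau=\sqrt{\theta^2-\zeta^2}>0,\qquad\tau'=\frac{1-\varepsilon}{1+\varepsilon}\,\tau.$$

Let $B$ be the closed ball of radius $1/\tau'$ about $0$ in $\mathbb R^m$, and define

$$S(t,z)=\Big\{1+\zeta t-\frac{\tau}{1+\varepsilon}\max\{\langle z,e\rangle-\varepsilon\|z\|,\,0\}\Big\}\times B.$$

The values are compact and convex. The scalar in braces is $\zeta$-Lipschitz in $t$ and $\tau$-Lipschitz in $z$, so $S$ is $\theta$-Lipschitz. Since $0\notin Fix(S)$, we have $\Phi^*>0$.

A point $(t,ae)$ with $t,a\ge0$ is fixed whenever $(1-\zeta)t+\tau'a=1$. Put $\Delta=(1-\zeta)^2/L+\tau'^2/\mu$. The choice $t=(1-\zeta)/(L\Delta)$, $a=\tau'/(\mu\Delta)$ gives

$$\Phi^*\le\frac1{2\Delta}.$$

Outside $D_e$ we have $S(t,z)=\{1+\zeta t\}\times B$, and hence $1\le(1-\zeta)|t|+r(x)$. By the Cauchy–Schwarz inequality,

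$$F_\gamma(x)\ge\frac1{2\Delta_0}\quad(x\notin D_e),\qquad\text{where }\Delta_0=\frac{(1-\zeta)^2}L+\frac1\gamma.$$

It follows from (2.6) that

$$\frac{\tau^2}\mu-\frac\rho\gamma=\frac{\zeta(1-\zeta)}\mu=(\rho-1)\frac{(1-\zeta)^2}L.$$

Thus $(1-\zeta)^2/L+\tau^2/\mu=\rho\Delta_0$. Since $(\tau'/\tau)^2\ge1-4\varepsilon$, we get $\Delta\ge(1-4\varepsilon)\rho\Delta_0$. Therefore

$$F_\gamma(x)\ge(1-4\varepsilon)\rho\,\Phi^*\qquad(x\notin D_e).\tag{4.1}$$

**Example 4.2.** Let $0\le\eta<1$ and $p=(0,e)$, and let $B$ be the closed unit ball of $\mathbb R^m$. Put

$$h(x)=\frac{\min\{\|x-p\|,\sqrt{1-\varepsilon^2}\}}{\sqrt{1-\eta}},\qquad S_\pm x=\{\pm h(x)\}\times B.$$

Let $Sx=S_-x$ if $t\ge0$, and $Sx=S_+x$ if $t<0$. Then $d(x,Sx)\ge h(x)$, so $Fix(S)=\{p\}$ and $\Phi^*=\mu/2$. The mapping $S$ is $\eta$-demicontractive, because

$$d_H(Sp,Sx)^2=h(x)^2\le\|x-p\|^2+\eta\,d(x,Sx)^2.$$

It also satisfies the demiclosedness assumption of [1], since $d(x_k,Sx_k)\to0$ forces $x_k\to p$.

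Outside $D_e$ we have $\|x-p\|^2\ge\|z\|^2-2\varepsilon\|z\|+1\ge1-\varepsilon^2$. There $h$ is a constant independent of $e$, and

$$F_\gamma(x)\ge\frac{\gamma(1-\varepsilon^2)}{2(1-\eta)}=(1-\varepsilon^2)\frac\gamma{\gamma_0}\Phi^*.\tag{4.2}$$

For $\eta=0$, the mappings $S_+$ and $S_-$ are nonexpansive. This pair also has $\Pi=\{p\}$ and $r\ge h$, so it satisfies (4.2) outside $D_e$ as well.

**Theorem 4.1.** *Let $\mathcal H$, $\Phi$ and $\varepsilon$ be as above, and fix a method with $Q$ evaluations. Each of the following classes contains an instance, with compact convex values and $\Phi^*>0$, on which the output $y$ satisfies the stated inequality with probability at most $(Q+1)\exp(-m\varepsilon^2/2)$.*

*(i) One $\theta$-Lipschitz mapping, with $\gamma\ge\mu/\theta^2$: $\ F_\gamma(y)<(1-4\varepsilon)\rho\,\Phi^*$.*

*(ii) One $\eta$-demicontractive mapping satisfying demiclosedness, with $\gamma\ge\gamma_0$: $\ F_\gamma(y)<(1-\varepsilon^2)(\gamma/\gamma_0)\Phi^*$.*

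*(iii) Two nonexpansive mappings, with $\gamma\ge\mu$: $\ F_\gamma(y)<(1-\varepsilon^2)(\gamma/\mu)\Phi^*$.*

*Proof.* Combine Lemma 4.1 with (4.1) and (4.2). ∎

Thus the ratios in Theorems 3.1 and 3.2 are optimal. So is the ratio in Corollary 3.1. Indeed, if $\theta<1$ and $\rho'<\rho_\infty$, Lemma 2.3 provides $\gamma$ and $\varepsilon$ with $(1-4\varepsilon)\rho>\rho'$. By (i), exponentially many evaluations are then needed to find a point with $F_\gamma\le\rho'\Phi^*$, and in particular a fixed point with $\Phi\le\rho'\Phi^*$. Part (iii) shows that Theorem 3.1 does not extend to two mappings: for $\theta=\kappa=1$, the optimal ratio rises from $\sqrt{\gamma/\mu}$ to $\gamma/\mu$.

TABLE 1. Guaranteed factor $\|\bar p-x_0\|/d(x_0,Fix(S))$ for convex-valued $\theta$-contractions.

| | $\theta=0.5$ | $\theta=0.9$ | $\theta=0.99$ |
|---|---|---|---|
| Nadler's estimate, $(1+\theta)/(1-\theta)$ | 3 | 19 | 199 |
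| Optimal factor, $1/\sqrt{1-\theta^2}$ | 1.155 | 2.294 | 7.089 |

**Conclusion.** Without the endpoint condition, problem (1.1) has a sharp approximation threshold for convex-valued Lipschitz mappings and for convex-valued demicontractive families. In both cases a hybrid steepest-descent algorithm comes arbitrarily close to it. For fixed $\theta$, $\kappa$ and $\gamma/\mu$, the cost in Theorem 3.1 is $\exp(O(\varepsilon^{-1}\log(2/\varepsilon)))$. We do not know whether it can be made polynomial in $1/\varepsilon$, as it is in Theorem 3.2.
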